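\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithmic}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}

\DeclareMathOperator{\diag}{diag}
\newcommand{\bigo}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nr}[1]{\|#1\|}

\begin{document}
\title[Simple extrapolation]{A short proof of the two-mode convergence theorem for simple extrapolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a short proof of the theorem of Nigam and Pollock on the
power method with residual-ratio extrapolation. As in that theorem, the
initial vector is a combination of two orthonormal eigenvectors with distinct
positive eigenvalues, and the estimates are asymptotic in the number of
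preliminary power steps. The proof follows the ratio of consecutive
subdominant coefficients, which satisfies a linear recurrence up to a
geometrically small error. After sufficiently many preliminary steps, the
resulting bounds on the extrapolation parameter and the dominant coefficient
are uniform over all later steps. A separate calculation shows that the
relative error bound for the subdominant coefficient cannot be uniform, because
that coefficient decays slightly faster than in the idealized iteration.
\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}
Each step of the power method reduces the second eigencomponent of an
iterate, relative to the first, by the ratio $r=\mu/\lambda$ of the
corresponding eigenvalues. Progress is therefore slow when $r$ is near one.
Nigam and Pollock \cite{NP} proposed an inexpensive remedy: extrapolate from
the last two updates, with a parameter $\gamma_k$ equal to minus the ratio of
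the last two residual norms.

Their main result, \cite[Theorem 1]{NP}, concerns a positive semi-definite
matrix with leading orthonormal eigenvectors $\varphi,\psi$, and $1/2<r<1$.
The iteration starts from $u_0=\varphi+c\psi$, and the first extrapolation has
index $m+1$, where
\begin{equation}\label{eqn:np-hyp}
c^2r^{2(m-1)}(1-r^2)<1 .
\end{equation}
The conclusion is that, for $j\ge1$,
\begin{equation}\label{eqn:np}
\begin{aligned}
\gamma_{m+j}&=-r^j\big(1+\bigo(r^{2(m-1)})\big),\\
u_{m+j+1}&=\lambda\Big\{\big(1+\bigo(r^{2m+1})\big)\varphi
 +c\,r^{m+\sum_{l=1}^{j+1}l}\big(1+\bigo(r^{2(m-1)})\big)\psi\Big\}.
\end{aligned}
\end{equation}
The exponent in the unwanted component thus grows quadratically with $j$.
The factor $c$ and the meaning of the implied constants are discussed in
remark \ref{rem:statement}.

The proof in \cite{NP} expands the first two extrapolated steps explicitly,
and then carries three families of relative errors through an induction. The
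leading terms in the coefficient of $\psi$ cancel at each step, so differences
of consecutive errors have to be estimated as well. Here the cancellation is
made once, in an exact formula for the ratio $q_k$ of consecutive coefficients
of $\psi$. The formula gives $q_{k+1}=rq_k$ up to an error, and to bound that
error it is enough to know that the method is no slower than the power
iteration. Summing a geometric series then proves \eqref{eqn:np}.

Several ingredients come from earlier work. The residual formula
\eqref{eqn:res} below is \cite[(3.30)]{NP} in other notation, and is rederived
here in one line. The cancellation is that of \cite[section 2 and (3.33)]{NP}.
Ratios of consecutive eigencomponents are used by Pollock and Scott
\cite[section 3.1]{PS} to discuss an extrapolated Arnoldi method. They observe
that a negative parameter lowers the ratio of a decaying mode, and that a
parameter equal to minus the ratio squares it. Momentum parameters built from
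ratios of residual or gradient norms also appear in \cite{APZ,BP,MYD}. These
papers and \cite{PS} treat other iterations, and we know of no earlier proof of
\eqref{eqn:np} besides the original. What is added here is the exact ratio
recurrence for the normalized iteration, and its solution by comparison with
the power method.

Subsection \ref{subsec:alg} recalls the algorithm, and section \ref{sec:lin}
explains the idea on a linearized model. The complete proof occupies section
\ref{sec:proof}, and relies on no outside result. Sections \ref{sec:sharp} and
\ref{sec:num} are supplements, which show why the statement cannot be
strengthened in two natural ways.

\subsection{Extrapolation algorithm}\label{subsec:alg}
Let $A$ be a real square matrix, and write $(\cdot,\cdot)$ and $\nr{\cdot}$
for the Euclidean inner product and norm. The preliminary power steps are
included below by setting their parameters to zero. The indexing agrees with
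\cite[section 3]{NP}, and the stopping tolerance is zero.

\begin{algorithm}{Simple extrapolation after preliminary power steps}
\label{alg:simple}
\begin{algorithmic}
\STATE{Input: $u_0\ne0$ and an integer $m\ge1$. Put $x_{-1}=0$}
\FOR{$k=0,1,\ldots$}
\STATE{$h_k=\nr{u_k}$, \quad $x_k=u_k/h_k$}
\STATE{$\gamma_k=0$ if $k\le m$, \quad $\gamma_k=-\nr{d_k}/\nr{d_{k-1}}$ if $k>m$}
\STATE{$x_k^\gamma=(1-\gamma_k)x_k+\gamma_kx_{k-1}$, \quad $u_{k+1}=Ax_k^\gamma$}
\STATE{$\lambda_k=(u_{k+1},x_k^\gamma)/\nr{x_k^\gamma}^2$, \quad
       $d_{k+1}=u_{k+1}-\lambda_kx_k^\gamma$}
\STATE{STOP if $d_{k+1}=0$}
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Motivation: linearized extrapolation}\label{sec:lin}
Take $\lambda=1$ and $u_k=\varphi+b_k\psi$, with $b_k$ small and positive. If
squares of the $b_k$ are neglected, normalization has no effect and
$\nr{d_k}$ is proportional to $b_k$. Then $\gamma_k=-q_k$ for $k>m$, where
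$q_k=b_k/b_{k-1}$, and
\[
b_{k+1}=r\big((1+q_k)b_k-q_kb_{k-1}\big)=rq_kb_k,
\qquad\text{that is,}\qquad q_{k+1}=rq_k .
\]
The last power step gives $q_{m+1}=r$. Hence $q_{m+j}=r^j$, and the product of
these ratios is the power of $r$ in \eqref{eqn:np}.

Even for the unaccelerated power method, the neglected squares decay like
$r^{2k}$, whereas $q_k$ decays only like $r^k$. This is why a crude bound on
the iterates will suffice in the next section.

\section{Analysis of the ratio recurrence}\label{sec:proof}
Let $\varphi,\psi$ be orthonormal eigenvectors of $A$ with eigenvalues
$\lambda>\mu>0$, let $r=\mu/\lambda$, and let $u_0=\varphi+c\psi$ with
$c\ne0$. Dividing $A$ by $\lambda$ divides $u_k$ and $d_k$ by $\lambda$ for
$k\ge1$, and changes neither $x_k$ nor $\gamma_k$. We may also replace $\psi$
by $-\psi$. So in all calculations we take $\lambda=1$ and $c>0$. The
iteration stays in the plane spanned by $\varphi$ and $\psi$, where $A$ acts
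as $\diag(1,r)$. As $\gamma_k\le0$, we have $\nr{x_k^\gamma}\ge1$, so no $u_k$
vanishes. Write
\[
u_k=a_k\varphi+b_k\psi,\qquad t_k=\frac{b_k}{a_k},\qquad
q_k=\frac{b_k}{b_{k-1}},\qquad \omega_k=(1+t_k^2)^{-1/2}.
\]

Let $k\ge1$, and suppose $a_i,b_i>0$ for all $i\le k$. Then
$x_i=\omega_i(\varphi+t_i\psi)$ for these $i$, and taking components along
$\varphi$ gives
\begin{equation}\label{eqn:first}
h_k=a_k/\omega_k,\qquad
a_{k+1}=\omega_k+|\gamma_k|(\omega_k-\omega_{k-1}),\qquad a_1=\omega_0 .
\end{equation}
The residual $d_k$ is the part of $u_k$ orthogonal to
$x_{k-1}^\gamma=a_k\varphi+r^{-1}b_k\psi$. Its length is the area of the
parallelogram spanned by these two vectors, divided by the base
$\nr{x_{k-1}^\gamma}$:
\begin{equation}\label{eqn:res}
\nr{d_k}=\frac{(r^{-1}-1)a_kb_k}{(a_k^2+r^{-2}b_k^2)^{1/2}}
=\frac{(1-r)b_k}{(r^2+t_k^2)^{1/2}}>0 .
\end{equation}
For $k>m$, it follows that
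\begin{equation}\label{eqn:gamma}
\gamma_k=-\sigma_kq_k,\qquad\text{where}\quad
\sigma_k=\left(\frac{r^2+t_{k-1}^2}{r^2+t_k^2}\right)^{1/2}.
\end{equation}
The component of the update along $\psi$ is
$b_{k+1}=r\big((1-\gamma_k)b_k/h_k+\gamma_kb_{k-1}/h_{k-1}\big)$.
Dividing by $b_k$ yields the exact recurrence
\begin{equation}\label{eqn:rec}
q_{m+1}=\frac r{h_m},\qquad
q_{k+1}=r\left(\frac{1+\sigma_kq_k}{h_k}-\frac{\sigma_k}{h_{k-1}}\right),
\quad k>m .
\end{equation}

\begin{theorem}\label{thm:main}
Let $\varphi,\psi$ be orthonormal eigenvectors of $A$ with eigenvalues
$\lambda>\mu>0$, and let $r=\mu/\lambda$. Run alg.~\ref{alg:simple} from
$u_0=\varphi+c\psi$, $c\ne0$, and put $\tau=c^2r^{2m}$. For $j\ge1$, define
$\eps_j,\theta_j,\eta_j$ by
\begin{align*}
\gamma_{m+j}&=-r^j(1+\eps_j),\\
u_{m+j+1}&=\lambda\Big\{(1+\theta_j)\varphi
 +c\,r^{m+\sum_{l=1}^{j+1}l}(1+\eta_j)\psi\Big\}.
\end{align*}
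\begin{enumerate}
\item[(a)] There are $\tau_*,K>0$, depending only on $r$, such that if
$\tau\le\tau_*$, then the algorithm never stops, and for all $j\ge1$
\[
|\eps_j|\le K\tau,\qquad |\theta_j|\le K\tau r^{2j},\qquad
|\eta_j|\le e^{Kj\tau}-1 .
\]
\item[(b)] For each $j\ge1$ there is $C=C(r,c,j)$ such that
\[
|\eps_j|\le Cr^{2(m-1)},\qquad |\theta_j|\le Cr^{2m+1},\qquad
|\eta_j|\le Cr^{2(m-1)},
\]
for every $m\ge1$ for which the algorithm reaches $u_{m+j+1}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\tau_k=c^2r^{2k}$, so that $\tau_{m+j}=\tau r^{2j}$. Throughout, $\tau$
is sufficiently small in terms of $r$, and implied constants depend only on
$r$. We show by induction on $N\ge m$ that $u_N$ is reached and
\begin{equation}\label{eqn:ind}
a_k>0,\quad 0<t_k\le rt_{k-1}\quad(1\le k\le N),\qquad
q_k\le1\quad(m<k\le N).
\end{equation}
This hypothesis contains no implied constant, so neither the constants below
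nor the required smallness of $\tau$ will depend on $N$. It holds for $N=m$,
since the power steps give $a_k=\omega_{k-1}$ and $t_k=cr^k$.

Assume \eqref{eqn:ind}. By \eqref{eqn:res}, the algorithm goes on to compute
$u_{N+1}$. For $k\le N$ we have $t_k^2\le\tau_k$, and therefore
$\omega_k=1+\bigo(\tau_k)$. For $m<k\le N$, \eqref{eqn:gamma} gives
$\sigma_k=1+\bigo(\tau_k)$ and $\gamma_k=\bigo(1)$. Then \eqref{eqn:first}
shows
\begin{equation}\label{eqn:ah}
a_k=1+\bigo(\tau_k),\qquad h_k=1+\bigo(\tau_k),\qquad m\le k\le N .
\end{equation}
Substituting into \eqref{eqn:rec}, we obtain $q_{m+1}=r+\bigo(\tau)$ and
$q_{k+1}=rq_k+\bigo(\tau_k)$ for $m<k\le N$. In terms of $Q_j=r^{-j}q_{m+j}$,
this reads
\begin{equation}\label{eqn:incr}
Q_1=1+\bigo(\tau),\qquad Q_{j+1}-Q_j=\bigo(\tau r^j),\quad 1\le j\le N-m .
\end{equation}
Summing the geometric series,
\begin{equation}\label{eqn:Q}
Q_j=1+\bigo(\tau),\qquad 1\le j\le N+1-m .
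\end{equation}
For small $\tau$ this places $Q_j$ in $[r,1/r]$. Hence $0<q_{N+1}\le1$, and
$b_{N+1}>0$.

The unit vectors $x_{N-1}$ and $x_N$ lie in the open first quadrant, and $x_N$
has the smaller slope. Passing from $x_N$ to
$x_N^\gamma=x_N+|\gamma_N|(x_N-x_{N-1})$ can therefore only raise the first
coordinate and lower the second. Thus $a_{N+1}\ge\omega_N>0$ and
$0<b_{N+1}\le r\omega_Nt_N$. This gives $0<t_{N+1}\le rt_N$, and the induction
is complete.

The estimates above now hold for every $N$. By \eqref{eqn:gamma} and
$b_m=cr^ma_m$,
\begin{equation}\label{eqn:read}
1+\eps_j=\sigma_{m+j}Q_j,\qquad 1+\theta_j=a_{m+j+1},\qquad
1+\eta_j=a_mQ_1\cdots Q_{j+1}.
\end{equation}
Part (a) follows from \eqref{eqn:ah}, \eqref{eqn:Q} and
$\sigma_{m+j}=1+\bigo(\tau)$.

For (b), fix $r$, $c$ and $j$. When $c^2r^{2m}\le\tau_*$, each bound in (a) is
at most a fixed multiple of $r^{2m}$. Only finitely many $m$ remain, and they
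are covered by enlarging $C$.
\end{proof}

\begin{remark}[On the statement in \cite{NP}]\label{rem:statement}
Part (b) is \cite[Theorem 1]{NP}, without the assumptions $r>1/2$,
\eqref{eqn:np-hyp} and semi-definiteness. The factor $c$ in front of $\psi$ is
omitted from the statement printed there, but it is necessary, and is present
in the base cases \cite[(3.10), (3.21)]{NP}. That $c\ne0$ and that the
iteration has not stopped are implicit in \cite{NP}, where $\gamma_{m+j}$ is
taken to be defined. Finally, \cite{NP} does not specify how the implied
constants depend on $j$, and its induction does not track them. Part (a) shows
that for large $m$ those for $\eps_j$ and $\theta_j$ can be chosen
independently of $j$. The next section shows that the one for $\eta_j$ cannot.
\end{remark}

\section{Sharpening the subdominant estimate}\label{sec:sharp}
By \eqref{eqn:read}, the behavior of $\eta_j$ for large $j$ is governed by the
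limit of $Q_j$. The recurrence \eqref{eqn:rec} determines this limit to first
order in $\tau$. Set
\[
p=\frac1r,\qquad \Theta=\sum_{j\ge0}r^{j^2},\qquad
\kappa=\frac{p-1}2\Big(p^2-p+1+(p-1)(p+2)\Theta\Big)>0 .
\]

\begin{proposition}\label{prop:sharp}
In the setting of theorem \ref{thm:main}(a), there is $L=L(r,\tau)>0$ such
that
\begin{equation}\label{eqn:L}
1+\eta_j=L^j\big(1+\bigo(\tau)\big),\qquad j\ge1,
\end{equation}
with an implied constant depending only on $r$. For fixed $r$, we have
$L=1-\kappa\tau+o(\tau)$ as $\tau\to0$. In particular, for fixed $r$ and $c$
and every sufficiently large $m$, $\eta_j\to-1$ as $j\to\infty$.
\end{proposition}

\begin{proof}
The $Q_j$ depend only on $r$ and $t_{m-1}=p\sqrt\tau$. By \eqref{eqn:incr}
they converge to a limit $L=1+\bigo(\tau)$, with $L\ge r$ and
$Q_j=L(1+\bigo(\tau r^j))$. Inserting this into \eqref{eqn:read} proves
\eqref{eqn:L}.

Let $T_j=r^{j(j+1)}$ and $D_j=T_{j-1}-T_j$, so that $D_0=0$. For fixed
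$j\ge0$ we have $t_{m+j}^2=\tau T_j+o(\tau)$. This is exact for $j=0,1$, and
follows from theorem \ref{thm:main} for $j\geq2$. Also
$|\gamma_{m+j}|\to r^j$ for $j\ge1$. Hence \eqref{eqn:gamma} and
\eqref{eqn:first} give
\[
\sigma_{m+j}=1+\tfrac\tau2p^2D_j+o(\tau)\quad(j\ge1),\qquad
h_{m+j}=1+\tfrac\tau2H_j+o(\tau)\quad(j\ge0),
\]
where $H_0=1-p^2$ and $H_{j+1}=r^jD_j-D_{j+1}$. From \eqref{eqn:rec},
$Q_1=1-\frac\tau2H_0+o(\tau)$, and
\[
Q_{j+1}-Q_j=\tfrac\tau2\big\{p^j(H_{j-1}-H_j)-H_j-p^2(p^j-1)D_j\big\}+o(\tau).
\]
The bound \eqref{eqn:incr} allows these expansions to be summed, by dominated
convergence. With all sums over $j\ge0$, the result is
\begin{equation}\label{eqn:sum}
\lim_{\tau\to0}\frac{2(L-1)}\tau
=H_0+(p-1)\sum p^jH_j-\sum H_j-p^2\sum(p^j-1)D_j .
\end{equation}
Since $p^jT_j=r^jT_{j-1}=r^{j^2}$, we have
\[
\sum D_j=1,\qquad \sum p^jD_j=1+(p-1)\Theta,\qquad
\sum r^jD_j=p-(p-1)\Theta,
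\]
and consequently $\sum H_j=\sum p^jH_j=-(p-1)(p+\Theta)$. The right side of
\eqref{eqn:sum} is therefore
\[
1-p^2-(p-2)(p-1)(p+\Theta)-p^2(p-1)\Theta=-2\kappa .
\]
Thus $L<1$ for small $\tau$, and \eqref{eqn:L} gives $\eta_j\to-1$.
\end{proof}

It follows that $\sup_j|\eta_j|\ge1$ for all large $m$, so \eqref{eqn:np} is
false if all of its constants are required to be independent of $j$. The
discrepancy favors the method. For small $\tau$, \eqref{eqn:L} gives
$0<1+\eta_j\le1+\bigo(\tau)$, so the rate in \eqref{eqn:np} does hold as an
upper bound uniformly in $j$.

\section{Numerical results}\label{sec:num}
\subsection{Example 1: Drift of the second component}
The experiment in \cite[Table 1]{NP} has $r=0.9$, $c=1$ and ten preliminary
steps. The second component, divided by $r^{1+\dots+j}$, is reported to fall
from $0.308$ at $j=4$ to $0.287$ at $j=10$, or about $1.2\%$ per step. This
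downward drift is noted in \cite{NP}. Here $\kappa\approx0.124$ and
$\tau\approx0.122$, so the first-order term in proposition \ref{prop:sharp}
predicts about $1.5\%$ per step. The comparison is only indicative, since the
initial vector of that experiment has further eigencomponents.

\subsection{Example 2: Starting the extrapolation early}
Let $A=\diag(1,0.51)$, $m=1$ and $c=1.16$. The left side of
\eqref{eqn:np-hyp} is $0.9956\ldots$, so that condition holds. To five decimal
places, alg.~\ref{alg:simple} gives
\begin{align*}
x_1&=(0.86067,\,0.50917), & x_2&=(0.95737,\,0.28885), & \gamma_2&=-0.88612,\\
u_3&=(1.04307,\,0.04775), & x_3&=(0.99895,\,0.04573), & \gamma_3&=-0.21280,
\end{align*}
and $u_4=(1.00780,\,-0.00306)$. The extrapolation has overshot, and $b_4<0$.
The formula for $b_4$ is continuous in $c>0$, and is positive for small $c$ by
the proof of theorem \ref{thm:main}. It therefore vanishes for some
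$c\in(0,1.16)$. For that $c$, condition \eqref{eqn:np-hyp} holds, and the
algorithm stops at an exact eigenvector no later than $u_4$. So
\eqref{eqn:np-hyp} cannot replace the condition $\tau\le\tau_*$ in part (a),
and it does not remove the proviso in part (b) that the iterate be reached.

\section{Conclusion}\label{sec:conc}
For an initial vector in the span of two orthonormal eigenvectors with
distinct positive eigenvalues, the convergence theorem of \cite{NP} follows
from the recurrence \eqref{eqn:rec}, the power-method bound $t_k\le cr^k$, and
a geometric series. After enough preliminary steps, the same argument controls
the extrapolation parameter and the dominant coefficient uniformly for the
rest of the iteration. In that regime the subdominant coefficient differs from
its idealized value by a slowly decaying geometric factor. As in the original
theorem, initial vectors with more than two eigencomponents are not covered.

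\end{document}
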